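# Sharp Constraint Tolerances for Discrete Relaxed Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed optimal control problems with $C^1$ data and $m$ terminal equality constraints. The problems are discretized by the Euler scheme with $n$ equal steps, and the constraints are imposed up to a tolerance $\delta_n\to0$. For $m\ge2$, we prove that the discrete optimal values converge to the continuous one, for every such problem and almost every attainable target, if and only if $\liminf n\delta_n>0$. Whenever this condition fails, we construct a $C^\infty$ problem whose value is zero on a cube of targets, whose fine discretizations are exactly feasible, and whose discrete values are at least one along a subsequence, for almost every target in the cube. For $m=1$, no tolerance is needed, except at countably many targets. Finally, we obtain the corresponding sharp bound on penalty parameters.

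**Key Words.** Optimal control, relaxed controls, discretization, terminal constraints, tolerances, lower bounds.

## 1. Introduction

When an optimal control problem is discretized, its terminal constraints must in general be perturbed (Refs. 1–4). Chryssoverghi and Bacopoulos (Ref. 1) discretize the relaxed problem by the Euler scheme. In the proof of their Lemma 4.3, they choose the smallest perturbation which makes the discrete problem feasible, and their Theorem 4.1 asserts that cluster points of discrete optimal controls are then optimal. The comparison controls in the proof of that theorem need not be admissible, and the assertion can fail (Example 3.1 below). This raises the question of how small the perturbations can be.

A tolerance $\delta_n$ which is large compared with the step $h_n$ is sufficient, by the first-order error estimate for the Euler scheme (cf. Ref. 5). The same condition, $\delta_n/h_n\to\infty$, occurs in Mordukhovich's approximate maximum principle (Ref. 3). On the other hand, Bourdin and Trélat (Ref. 6) show that, under a regularity assumption on the control, a target remains exactly reachable by piecewise constant controls. In smooth finite-dimensional programming, regularity holds for almost every right-hand side (Ref. 7). One might therefore expect the theorem of Ref. 1 to hold for almost every target, at least if a tolerance such as $h_n^2$ is allowed.

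We show that this is false, and we find the exact threshold. For $C^1$ data, $m$ terminal equality constraints, uniform partitions, and $\delta_n\to0$, the following conditions are necessary and sufficient for convergence of the optimal values in every problem.

| Attainable targets | Condition | Result |
|---|---|---|
| All | $\delta_n/h_n\to\infty$ | Section 3 (elementary) |
| Almost all, $m\ge2$ | $\liminf\delta_n/h_n>0$ | Theorems 4.1 and 5.1 |
| Almost all, $m=1$ | None | Theorem 4.2 |

The main result is the lower bound in the second line, which holds with $C^\infty$ dynamics, two control values, and linear terminal functions. It gives failure along a subsequence. We also obtain failure for all large $n$, with $C^\infty$ data if $\delta_n=0$, and with $C^\nu$ data if $\delta_n\le h_n^\lambda$, $\lambda>\nu$. These examples are not analytic.

The idea of writing a target in binary digits, each digit being produced at a critical point, is due to Kupka (Ref. 8). Maps of rank at most one onto planar regions were constructed by Kaufman and Bates (Refs. 9–10). Smooth sub-Riemannian endpoint maps violating Sard's theorem were recently found in Refs. 11–12. Our construction uses the digit idea. However, a critical value may still be reached exactly by discrete controls, so failure of Sard's theorem does not by itself bound the tolerance. We need two further mechanisms: one incomplete digit disables all later digits, and the Euler error cancels selected digits.

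## 2. Continuous Relaxed Problem

For the theory of relaxed controls, see Ref. 13. Let $I:=[0,T]$, and let $U$ be a compact subset of a Euclidean space. Let $R$ be the set of measurable functions from $I$ to the probability measures on $U$, with the usual weak-star topology. This set is convex, compact, and metrizable. We write $f(t,x,r(t))$ for the integral of $f(t,x,\cdot)$ with respect to $r(t)$. The state equation is

$$x'(t)=f(t,x(t),r(t)),\qquad x(0)=x_0\in\mathbb R^p. \tag{1}$$

**Assumption A1.** The functions $f,f_t,f_x$ are continuous on $I\times\mathbb R^p\times U$, and $f$ is bounded.

**Assumption A2.** The functions $g_0:\mathbb R^p\to\mathbb R$ and $g_1:\mathbb R^p\to\mathbb R^m$ are of class $C^1$.

These assumptions hold throughout. They imply the regularity and uniqueness assumptions of Ref. 1. In our examples, all continuous and discrete trajectories stay in a fixed ball, and $f$ is understood to be multiplied by a smooth compactly supported function of $x$ which equals one on that ball.

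The functionals $G_l(r):=g_l(x(T))$, $l=0,1$, are continuous on $R$. Given a target $\xi$ in the attainable set $Y:=G_1(R)$, the continuous relaxed problem (CRP) has the value

$$v(\xi):=\min\{G_0(r)\mid r\in R,\ G_1(r)=\xi\}.$$

The letter $K$ denotes various constants which depend only on the problem.

## 3. Discrete Relaxed Problem

For each $n$, let $0=t_0<\dots<t_N=T$ be a partition, with cells $I_i$ of length $h_{ni}=t_{i+1}-t_i$. We omit the index $n$ on nodes and states, and we suppose that $h_n:=\max_i h_{ni}\to0$. The partitions are called *uniform* if $t_i=iT/n$.

Let $R_n\subset R$ consist of the controls which have a constant value $r_i$ on each $I_i$. For such a control, set

$$x_{i+1}=x_i+h_{ni}f(t_i,x_i,r_i),\qquad G_{ln}(r):=g_l(x_N). \tag{2}$$

The discrete relaxed problem with tolerance $\delta\ge0$ has the value

$$v_n(\xi,\delta):=\min\{G_{0n}(r)\mid r\in R_n,\ \|G_{1n}(r)-\xi\|\le\delta\},$$

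where $\min\emptyset=+\infty$.

In Ref. 1, the constraint has the form $G_{1n}(r)-\xi=\epsilon_n$. A lower bound for $v_n(\xi,\delta)$ applies to every such shift with $\|\epsilon_n\|\le\delta$. If $v_n(\xi,0)<\infty$, the rule of Ref. 1 selects $\epsilon_n=0$.

Let $\Pi_n:R\to R_n$ be the continuous affine map which averages a control over each cell.

**Lemma 3.1.** If $x$ corresponds to $r\in R$ by (1), and $\{x_i\}$ to $\Pi_nr$ by (2), then

$$\max_i\|x(t_i)-x_i\|\le Kh_n,\qquad \|G_{ln}(\Pi_nr)-G_l(r)\|\le Kh_n,\quad l=0,1.$$

**Proof.** The errors $E_i:=x(t_i)-x_i$ satisfy

$$E_{i+1}=E_i+\int_{I_i}[f(t_i,x(t_i),r(t))-f(t_i,x_i,r(t))]\,dt+\tau_i, \tag{3}$$

where

$$\tau_i:=\int_{I_i}[f(t,x(t),r(t))-f(t_i,x(t_i),r(t))]\,dt.$$

Hence, $\|E_{i+1}\|\le(1+Kh_{ni})\|E_i\|+Kh_{ni}^2$, and the discrete Gronwall inequality applies. □

**Lemma 3.2.** If $\xi\in Y$ and $\delta_n\to0$, then $\liminf v_n(\xi,\delta_n)\ge v(\xi)$. If $v_n(\xi,\delta_n)\to v(\xi)$, then every cluster point of discrete optimal controls is optimal for the CRP.

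**Proof.** Every sequence of discrete optimal controls $r_n$ has a convergent subsequence. Let $r$ be the limit of such a subsequence. Since $\Pi_nr_n=r_n$, Lemma 3.1 gives $G_{ln}(r_n)\to G_l(r)$ along it. Thus, $G_1(r)=\xi$, and the discrete values tend to $G_0(r)\ge v(\xi)$. Both assertions follow. □

By these lemmas, $v_n(\xi,\delta_n)\to v(\xi)$ for every $\xi\in Y$ if $\delta_n\to0$ and $\delta_n/h_n\to\infty$. The last condition is necessary if all problems and all targets are to be covered.

**Example 3.1.** Let $T=1$, $U=\{-1,1\}$, $\xi=0$, and

$$s'=u,\quad z'=2su,\quad s(0)=z(0)=0,\qquad g_0=s,\quad g_1=\lambda(s^2-z),$$

with $\lambda>0$. Every control is admissible, so $v(0)=-1$. On a uniform partition, if $u_i$ is the mean of $r_i$, then

$$G_{1n}=\lambda h_n^2\sum_iu_i^2\ge\lambda h_ns_N^2.$$

Thus, $v_n(0,0)=0$, and $v_n(0,\delta_n)\ge-1/2$ whenever $\delta_n\le\lambda h_n/4$.

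## 4. Convergence for Almost Every Target

In this section, the partitions need not be uniform. The next lemma adapts the classical expansion of the Euler error (Ref. 14) to measurable controls. For $q\in L^1(I;\mathbb R^m)$, set

$$\Lambda_nq:=\sum_ih_{ni}\int_{I_i}q(t)\,dt,\qquad\text{so that}\qquad\|\Lambda_nq\|\le h_n\|q\|_{L^1}.$$

**Lemma 4.1.** For every $r\in R$, there exists $q_r\in L^1(I;\mathbb R^m)$ such that

$$G_{1n}(\Pi_nr)=G_1(r)+\Lambda_nq_r+o(h_n).$$

**Proof.** Let $A(t)$ and $\varphi(t)$ be the values of $f_x$ and $f_t$ at $(t,x(t),r(t))$, and let $\Phi$ be the transition matrix of $A$. By (3), Lemma 3.1, and the uniform continuity of $f_t,f_x$ on compact sets,

$$E_{i+1}=\Phi(t_{i+1},t_i)E_i+\tau_i+h_{ni}\,o(h_n),$$

$$\tau_i=\int_{I_i}\int_{t_i}^t[\varphi(t)+A(t)x'(\sigma)]\,d\sigma\,dt+h_{ni}\,o(h_n),$$

uniformly in $i$. The functions $\varphi,A,x'$ are bounded, and their cell averages converge to them in $L^1$. Replacing them by these averages changes the double integrals by a total of $o(h_n)$. The same is true of the quantities $(h_{ni}/2)\int_{I_i}(\varphi+Ax')\,dt$, and the two expressions coincide after the replacement. Hence,

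$$\sum_i\Big\|\tau_i-\frac{h_{ni}}2\int_{I_i}(\varphi+Ax')\,dt\Big\|=o(h_n).$$

Since $E_N=\sum_i\Phi(T,t_{i+1})\tau_i+o(h_n)$, the assertion holds with

$$q_r(t):=-\tfrac12\,g_{1x}(x(T))\,\Phi(T,t)\,[\varphi(t)+A(t)x'(t)].\qquad\square$$

**Theorem 4.1.** For almost every $\xi\in Y$ and every $\alpha>v(\xi)$,

$$\inf\{\|G_{1n}(r)-\xi\|\mid r\in R_n,\ G_{0n}(r)<\alpha\}=o(h_n). \tag{4}$$

Consequently, if $\delta_n\to0$ and $\liminf\delta_n/h_n>0$, then $v_n(\xi,\delta_n)\to v(\xi)$ for almost every $\xi\in Y$.

**Proof.** Let $q$ range over a countable dense subset of $L^1(I;\mathbb R^m)$, let $\alpha'$ and $\epsilon>0$ be rational, and let $n_0\in\mathbb N$. For each choice of these parameters, let $V$ be the set of $r\in R$ such that

$$G_0(r)\le\alpha',\qquad\|G_{1n}(\Pi_nr)-G_1(r)-\Lambda_nq\|\le\epsilon h_n\quad\text{for all }n\ge n_0.$$

We obtain countably many compact sets $V$. By Lebesgue's density theorem, almost every $\xi\in Y$ is a density point of each of the sets $G_1(V)$ which contain it.

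Fix such a $\xi$, a number $\alpha>v(\xi)$, and rationals $\epsilon>0$ and $\alpha'\in(v(\xi),\alpha)$. By Lemma 4.1, an optimal control for $\xi$ belongs to $V$, for suitable $q$ and $n_0$.

The ball with center $\xi-\Lambda_nq$ and radius $\epsilon h_n$ lies in the ball with center $\xi$ and radius $(\|q\|_{L^1}+\epsilon)h_n$, and occupies a fixed fraction of it. It therefore meets $G_1(V)$ for large $n$, say at $G_1(r^n)$, with $r^n\in V$. Then, for large $n$,

$$\|G_{1n}(\Pi_nr^n)-\xi\|\le2\epsilon h_n,\qquad G_{0n}(\Pi_nr^n)\le\alpha'+Kh_n<\alpha.$$

Since $\epsilon$ is arbitrary, (4) follows. The last assertion follows from (4) and Lemma 3.2. □

**Theorem 4.2.** If $m=1$, then, for all $\xi\in Y$ outside a countable set, $v_n(\xi,\delta_n)\to v(\xi)$ for every nonnegative sequence $\delta_n\to0$.

**Proof.** For each rational $\alpha$, the open set $\{r\in R\mid G_0(r)<\alpha\}$ is a countable union of relatively open convex sets $V$. Each $G_1(V)$ is an interval. We exclude the endpoints of all these intervals.

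Let $\xi\in Y$ be any other target, and let $\alpha>v(\xi)$ be rational. An optimal control lies in one of the corresponding sets $V$. Hence, there exist $r^-,r^+\in V$ with $G_1(r^-)<\xi<G_1(r^+)$. For large $n$, the same inequalities hold for $G_{1n}\circ\Pi_n$, which therefore takes the value $\xi$ on the segment joining $r^-$ and $r^+$. Thus, $v_n(\xi,0)\le\alpha+Kh_n$, and we conclude by Lemma 3.2. □

## 5. Lower Bounds for the Tolerance

From now on, $m\ge2$ and $Q:=[0,1]^m$. We show that the term $o(h_n)$ in (4) cannot be replaced by any prescribed sequence of smaller order than $h_n$. We first describe a family of systems and then choose its parameters.

Let $T=3$ and $U=\{-1,1\}$. The systems are affine in the control, so a relaxed control is identified with its mean $u(t)\in[-1,1]$. Fix nonnegative $C^\infty$ functions on $\mathbb R$ as follows:

- $\chi\le1$, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$;
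- $\psi=1$ on $[-2,2]$, and $\psi=0$ outside $(-3,3)$;
- $\beta$ is supported in $[0,1]$, is symmetric about $1/2$, and has integral one;
- $\omega_1,\dots,\omega_m$ have disjoint supports in $(2,3)$ and integrals one.

Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$. The parameters are a number $\zeta\in\{0,1\}$ and four sequences, indexed by $k\ge1$:

- directions $d_k\in\{e_1,e_2\}$, each occurring infinitely often;
- lengths $\rho_k>0$, with $10\sum\rho_k\le1$;
- strictly decreasing levels $\eta_k\in(0,1)$;
- coefficients $\kappa_k\ge0$.

Set $\theta_k:=1+10\sum_{l<k}\rho_l$. We call $[\theta_k,\theta_{k+1}]$ *stage* $k$. It is *horizontal* if $d_k=e_1$, and *vertical* otherwise. If it is the $\ell$th stage of its direction, set $a_k:=2^{-\ell}$. Define

$$\beta_k(t):=\frac1{\rho_k}\,\beta\Big(\frac{t-\theta_k}{\rho_k}-4\Big),\qquad\gamma_k(t):=\psi\Big(2\,\frac{t-\theta_k}{\rho_k}-10\Big),$$

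$$B_k(w):=\chi\Big(\frac{\eta_k+\eta_{k+1}-2w}{\eta_k-\eta_{k+1}}\Big).$$

Thus, $\beta_k$ is supported in $J_k:=\theta_k+\rho_k[4,5]$. The function $\gamma_k$ equals one on $\theta_k+\rho_k[4,6]$ and vanishes outside $\theta_k+\rho_k[3,7]$. Also, $B_k(w)=1$ for $w\le\eta_{k+1}$, and $B_k(w)=0$ for $w\ge\eta_k$.

The state is $(s,c,w,y)\in\mathbb R^3\times\mathbb R^m$, with initial value zero, and the equations are

$$s'=u,\qquad c'=2t, \tag{5a}$$

$$w'=\beta(t)[16s^2+\zeta(t^2-c)]+\sum_k\frac{\eta_k}{\rho_k}\,\gamma_k(t)\,\psi(s/\rho_k), \tag{5b}$$

$$\begin{aligned}y'={}&\sum_k\beta_k(t)\,\chi(s/\rho_k)\,[a_kB_k(w)-\kappa_k(t-c/t)]\,d_k\\&+4u\Big[\chi(w-2)\sum_{l\le2}\omega_l(t)e_l+\sum_{l\ge3}\omega_l(t)e_l\Big].\end{aligned} \tag{5c}$$

The terms containing $1/t$ are zero for $t\le1$. We take $g_0:=w$ and $g_1:=y$.

The sign of $s$ in each stage selects one binary digit of $y_1$ or $y_2$. If $s$ is near zero during this selection, then $w$ increases and disables the later digits. The factor $t-c/t$ vanishes on exact trajectories and measures the step on discrete ones. The last line of (5c) makes every target in $Q$ reachable at a high cost.

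On a bounded set, the $C^\nu$ norms of the $k$th terms of the series in (5) are bounded by a constant times the $k$th term of

$$\sum_k\rho_k^{-\nu-1}\big[\eta_k+a_k(\eta_k-\eta_{k+1})^{-\nu}+\kappa_k\big]. \tag{6}$$

Hence, the right-hand side of (5) is of class $C^\nu$ if (6) converges. We always choose the parameters so that this holds for $\nu=1$. Since the system is triangular, all continuous and discrete trajectories are then uniformly bounded, and the convention of Section 2 applies.

For the Euler scheme,

$$t_i^2-c_i=\sum_{l<i}h_{nl}^2\ge0,\qquad\text{and}\qquad t_i^2-c_i=t_ih_n\ \text{ on uniform partitions}. \tag{7}$$

In particular, $w$ is nonnegative and nondecreasing along all continuous and discrete trajectories.

**Lemma 5.1.** For system (5), $Q\subset Y$ and $v=0$ on $Q$. For all large $n$, $v_n(\xi,0)<\infty$ for every $\xi\in Q$.

**Proof.** Given $\xi\in Q$, choose digits $\epsilon_k\in\{0,1\}$ with

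$$\sum_k\epsilon_ka_kd_k=\xi_1e_1+\xi_2e_2.$$

In stage $k$, give $u$ the successive values $2\epsilon_k-1$, $0$, $1-2\epsilon_k$, on intervals of lengths $3\rho_k$, $4\rho_k$, $3\rho_k$. Set $u=\xi_l/4$ on the support of $\omega_l$, $l\ge3$, and $u=0$ elsewhere. Then $s=0$ on $[0,1]$, and $s=3(2\epsilon_k-1)\rho_k$ on the support of $\gamma_k$. Since $c=t^2$, we get $w\equiv0$ and $y(T)=\xi$.

For the control $u\equiv1$, we have

$$w(1)=16\int_0^1\beta(t)t^2\,dt\ge4,$$

hence $y(2)=0$. Use this control in (2) up to the first node $t_i\ge2$. By Lemma 3.1, for large $n$, we have $w\ge3$ and $\|y\|\le1$ at this node. Moreover, the Riemann sums of the $\omega_l$ exceed $1/2$. A constant control on the cells whose left endpoints lie in the support of $\omega_l$ can therefore change $y_l$ by any amount in $[-2,2]$, without changing the other components of $y$. Thus, every $\xi\in Q$ is reached exactly. □

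Now, consider a discrete trajectory of cost $w_N<1$. Then $\chi(w_i-2)=0$ for all $i$. The first two components of its terminal output, denoted by $\bar y_1,\bar y_2$, satisfy

$$\bar y_1e_1+\bar y_2e_2=\sum_k\Delta_kd_k,$$

where

$$\Delta_k:=\sum_{t_i\in J_k}h_{ni}\,\beta_k(t_i)\,\chi(s_i/\rho_k)\,[a_kB_k(w_i)-\kappa_k(t_i-c_i/t_i)].$$

Set

$$\mu_k:=\sum_ih_{ni}\beta_k(t_i)\le\|\beta\|_\infty(1+h_n/\rho_k). \tag{8}$$

We call stage $k$ *clean* if $|s_i|\ge\rho_k$ and $w_i\le\eta_{k+1}$ at every node $t_i\in J_k$. Let $k^*$ be the first stage which is not clean, with $k^*=\infty$ if there is none.

**Lemma 5.2.** (i) If $k>k^*$, then $B_k(w_i)=0$ at every node $t_i\in J_k$.

(ii) If $k<k^*$, the partition is uniform, and $h_n\le\rho_k$, then

$$\Delta_k\in\{0,D_k\},\qquad D_k:=\mu_k(a_k-\kappa_kh_n).$$

The numbers $D_k$ do not depend on the control.

**Proof.** (i) Write $l=k^*$. It suffices to show that $w\ge\eta_{l+1}$ at all nodes after stage $l$. This is clear if $w_i>\eta_{l+1}$ at a node of $J_l$.

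Otherwise, $|s_i|<\rho_l$ at some node $t_i\in J_l$. At all nodes in $[t_i,t_i+\rho_l)$, we then have $|s|<2\rho_l$ and $\gamma_l=1$. The steps starting at these nodes have total length at least $\rho_l$. By (5b), they increase $w$ by at least $\eta_l$.

(ii) Consecutive values of $s$ differ by at most $h_n<2\rho_k$. Hence, $s$ has a constant sign at the nodes of $J_k$, and $\chi(s_i/\rho_k)$ is identically zero or identically one there. Also, $B_k(w_i)=1$, and $t_i-c_i/t_i=h_n$ by (7). □

**Theorem 5.1.** Let $m\ge2$, let the partitions be uniform, and let $\delta_n\ge0$ satisfy $\liminf n\delta_n=0$. There exist a $C^\infty$ system (5) and a subsequence $\{n_j\}$ such that

$$\operatorname{meas}\{\xi\in Q\mid v_{n_j}(\xi,\delta_{n_j})<1\}\le K2^{-j}. \tag{9}$$

Consequently, for almost every $\xi\in Q$,

$$v(\xi)=0,\qquad1\le v_{n_j}(\xi,\delta_{n_j})<\infty\quad\text{for all large }j.$$

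**Proof.** *Step 1: Choice of the parameters.* Set $b_j:=j^2+2j$ and $P_0:=0$. We choose $n_1<n_2<\cdots$ inductively, writing $H_j:=3/n_j$ and defining the integer $P_j$ by

$$2^{-P_j-j-1}<H_j\le2^{-P_j-j}. \tag{10}$$

By the hypothesis, we can arrange that

$$\delta_{n_j}\le2^{-j^2-j}H_j,\qquad q_j:=P_j-P_{j-1}-b_{j-1}\ge b_j. \tag{11}$$

Set $L_j:=P_j+j^2+j$.

The stages are grouped in consecutive *rounds*. Round $j$ consists of $q_j$ pairs, each formed by a horizontal and then a vertical stage, followed by $b_j$ horizontal stages. Its last $j$ stages are called *special*. Let $k_j$ be its last stage. This ordering has the following properties:

(a) Up to stage $k_j$, there are $L_j+j\le2P_j$ horizontal stages and at most $P_j$ vertical stages.

(b) Each vertical stage $k\le k_j$ is preceded by at most $P_j$ horizontal stages.

(c) The $\ell$th horizontal stage has index at most $2\ell$. Since $b_j\le q_j$, the $\ell$th vertical stage has index at most $3\ell$. Hence, $a_k\le2^{-k/3}$.

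Take $\zeta:=0$ and $\eta_k:=e^{-\sqrt k}$. For the special stages of round $j$, set

$$\rho_k:=1/(40j^3),\qquad\kappa_k:=a_k/H_j.$$

For all other stages, set $\rho_k:=1/(40k^2)$ and $\kappa_k:=0$. Then $10\sum\rho_k\le\pi^2/12<1$. A special stage of round $j$ has index $k\ge j^2$, so $\rho_k\ge1/(40k^2)$ for every $k$. By (10),

$$\sum_{k\text{ in round }j}\kappa_k\le2^{-L_j}/H_j\le2^{1-j^2}. \tag{12}$$

*Step 2: Smoothness.* We have

$$\eta_k-\eta_{k+1}\ge\frac{e^{-\sqrt{k+1}}}{2\sqrt{k+1}}.$$

Together with (c) and $\rho_k^{-1}\le40k^2$, this shows that the first two parts of (6) converge for every $\nu$. By (12), the third part is at most

$$\sum_j(40j^3)^{\nu+1}2^{1-j^2}<\infty.$$

The system is therefore of class $C^\infty$.

*Step 3: Tail estimates.* Fix $n=n_j$, and write $h=H_j$. By (a), $k_j\le4P_j$, while $h\le2^{-P_j}$. Hence, if $j$ is large, $h\le\rho_k$ for all $k\le k_j$. It suffices to prove (9) for such $j$.

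By (8) and (12), the sum of the numbers $h\mu_k\kappa_k$ over round $l$ is at most $Khl^32^{-l^2}$. Therefore,

$$\sum_kh\mu_k\kappa_k\le Kh,\qquad\sum_{k>k_j}h\mu_k\kappa_k\le Kh\,2^{-j^2-j}\le K2^{-L_j-j}. \tag{13}$$

By (8), (a), and (c),

$$\sum_{k>k_j,\ d_k=e_1}\mu_ka_k\le K\sum_{\ell>L_j+j}2^{-\ell}(1+h\ell^2)\le K2^{-L_j-j}, \tag{14}$$

because $h(L_j+j)^2\le4P_j^22^{-P_j}$ is bounded.

*Step 4: Location of the terminal points.* We define three sets of subset sums of the numbers $D_k$. Let $F$ be formed from the vertical stages $k\le k_j$, let $F'$ be formed from the first $P_j$ horizontal stages, and let $F''$ be formed from the first $L_j$ horizontal stages. These sets do not depend on the control, and

$$|F|\le2^{P_j},\qquad|F'|\le2^{P_j},\qquad|F''|\le2^{L_j}.$$

Consider any discrete trajectory of cost less than one. We apply Lemma 5.2 in three cases.

Suppose that $k^*\le k_j$ and that stage $k^*$ is horizontal. The earlier vertical stages contribute $0$ or $D_k$. The later ones contribute zero, since $\kappa_k=0$ for vertical stages. Hence,

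$$\bar y_2\in F.$$

Suppose that $k^*\le k_j$ and that stage $k^*$ is vertical. By (b), the earlier horizontal stages contribute an element of $F'$. For the later ones, $|\Delta_k|\le h\mu_k\kappa_k$. By (13),

$$\operatorname{dist}(\bar y_1,F')\le Kh.$$

Finally, suppose that $k^*>k_j$. For the special stages of round $j$,

$$D_k=\mu_ka_k(1-h/H_j)=0.$$

The horizontal stages up to $k_j$ thus contribute an element of $F''$. For the remaining ones, $|\Delta_k|\le\mu_k(a_k+h\kappa_k)$. By (13) and (14),

$$\operatorname{dist}(\bar y_1,F'')\le K2^{-L_j-j}.$$

*Step 5: Measure.* If $v_n(\xi,\delta_n)<1$, then $\xi$ is within $\delta_n$ of one of these terminal points. By (10) and (11), $\delta_n\le\min(h,2^{-L_j-j})$. Such targets in $Q$ are therefore covered by slabs whose total measure in $Q$ is at most

$$K\big(2^{P_j}h+2^{L_j}2^{-L_j-j}\big)\le K2^{-j}.$$

This proves (9). The last assertion follows from the Borel–Cantelli lemma and Lemma 5.1. □

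For these targets, Lemma 3.1 shows that every cluster point of the discrete optimal controls along $\{n_j\}$ has cost at least one, and so is not optimal. Taking $\delta_n=1/(n\log(n+1))$, we obtain a single $C^\infty$ problem for which every tolerance $O(h_n^\lambda)$, $\lambda>1$, fails at almost every target in $Q$.

The next two theorems give failure along the whole sequence. The first applies directly to the rule of Ref. 1.

**Theorem 5.2.** Let $m\ge2$. There exists a $C^\infty$ system (5) with the following property. For every sequence of partitions with $h_n\to0$, and every $\xi\in Q$ outside a countable union of hyperplanes depending on the partitions,

$$v(\xi)=0,\qquad1\le v_n(\xi,0)<\infty\quad\text{for all large }n.$$

**Proof.** Let the directions alternate, and take $\rho_k=1/(40k^2)$, $\eta_k=e^{-\sqrt k}$, $\kappa_k=0$, and $\zeta=0$. Then (6) converges for every $\nu$.

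Fix a partition and a trajectory of cost less than one. Only finitely many of the numbers $h_{ni}a_k\beta_k(t_i)$ are nonzero. For $k<k^*$, $\Delta_k$ is a sum of some of them. For $k>k^*$, $\Delta_k=0$, by Lemma 5.2(i). Stage $k^*$ affects only one coordinate. Hence, $\bar y_1$ or $\bar y_2$ belongs to a finite set which depends only on the partition. We take the union of the corresponding hyperplanes over $n$ and apply Lemma 5.1. □

**Theorem 5.3.** Let $m\ge2$, let $\nu\ge1$ be an integer, and let $\lambda>\nu$. There exists a $C^\nu$ system (5) such that, for uniform partitions and almost every $\xi\in Q$,

$$v(\xi)=0,\qquad1\le v_n(\xi,h_n^\lambda)<\infty\quad\text{for all large }n.$$

**Proof.** Fix $\sigma\in(\nu,\lambda)$. Let the directions alternate, and take

$$\rho_k=1/(40k^2),\qquad\eta_k=2^{-k/(2\sigma)},\qquad\kappa_k=0,\qquad\zeta=1.$$

Since $a_k\le2^{-k/2}$ and $\sigma>\nu$, the series (6) converges.

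Let $n$ be large, and write $h=h_n$. By (5b), (7), and $\int\beta(t)t\,dt=1/2$, every discrete trajectory satisfies $w_i\ge h/4$ for $t_i\ge1$. Let $\ell$ be the least integer with $2^{-\ell/\sigma}\le h/4$. Then $\Delta_k=0$ for $k\ge2\ell$.

For $k<2\ell$, we have $h\le\rho_k^2$, since $\ell=O(\log n)$. Choose an integer $M\ge2\lambda$. As $\beta$ is smooth and compactly supported, the Euler–Maclaurin formula gives

$$|\mu_k-1|\le K(h/\rho_k)^M\le Kh^\lambda,\qquad k<2\ell.$$

By Lemma 5.2, for every trajectory of cost less than one, $\bar y_1$ or $\bar y_2$ is therefore within $Kh^\lambda$ of $2^{-\ell}\mathbb Z$. Since $h\le K2^{-\ell/\sigma}$, the inequality $v_n(\xi,h^\lambda)<1$ implies

$$\min_{l=1,2}\operatorname{dist}(\xi_l,2^{-\ell}\mathbb Z)\le K2^{-\ell\lambda/\sigma}.$$

This condition depends on $n$ only through $\ell$, and it defines a subset of $Q$ of measure at most $K2^{\ell(1-\lambda/\sigma)}$. These measures are summable over $\ell$, and $\ell\to\infty$ with $n$. We conclude by the Borel–Cantelli lemma and Lemma 5.1. □

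## 6. Approximation by Penalized Problems

Terminal constraints are often treated by penalization (cf. Ref. 4). Given $\lambda>0$ and positive numbers $M_n\to\infty$, define

$$\pi_n(\xi):=\min_{r\in R_n}\big[G_{0n}(r)+M_n\|G_{1n}(r)-\xi\|^\lambda\big].$$

**Theorem 6.1.** Let $m\ge2$, and let the partitions be uniform. Then $\pi_n\to v$ almost everywhere on $Y$, for every problem satisfying Assumptions A1 and A2, if and only if $M_n=O(n^\lambda)$. The condition remains necessary if only $C^\infty$ data are considered.

**Proof.** Suppose that $M_n=O(n^\lambda)$. By (4), $\limsup\pi_n(\xi)\le v(\xi)$ for almost every $\xi\in Y$. Since the $G_{0n}$ are uniformly bounded and $M_n\to\infty$, the constraint residuals of the minimizers then tend to zero. Lemma 3.2 gives $\liminf\pi_n(\xi)\ge v(\xi)$.

If $M_n/n^\lambda$ is unbounded, apply Theorem 5.1 with $\delta_n:=M_n^{-1/\lambda}$. For the resulting problem, $G_{0n}\ge0$. Hence, $\pi_n(\xi)<1$ implies $v_n(\xi,\delta_n)<1$. Therefore, $\limsup\pi_n(\xi)\ge1>v(\xi)$ for almost every $\xi\in Q$. □

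In practice, if no constraint qualification is known, a tolerance equal to any fixed positive multiple of the step is safe for almost every target. So is a quadratic penalty parameter of order $h_n^{-2}$. With two or more equality constraints, neither order can be improved, even for infinitely differentiable data.
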